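# One Constraint Doubles the Dimension: Minimax Rates for Constrained Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model trained under KL divergence constraints should generate from an optimal mixture of the original and the constraint distributions. Khalafi, Ding and Ribeiro bound the total variation distance to this mixture given unlimited access to the data distributions. We determine how small this distance can be when each distribution is seen through $n$ samples. For $s$-smooth densities in dimension $d$, any fixed mixture can be learned at the rate $n^{-s/(2s+d)}$. We prove that a single constraint slows every method to $(n\log n)^{-s/(2s+2d)}$, which nearly squares the sample complexity in high dimension. The bound holds with a known constraint distribution, a constant feasibility margin and a strongly concave dual function, and it already applies to the frequency of one class. A second constraint adds a barrier of $n^{-1/4}$, however smooth the data are. We give upper bounds that match up to logarithmic factors for all $s$ and $d$, and up to constants when $s\le 2$ and $s<d$.

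## 1 Introduction

Requirements on a generative model, such as coverage of a minority class or closeness to a pretrained model, can be written as bounds on KL divergences from reference distributions. Khalafi, Ding and Ribeiro [1] train diffusion models under such constraints. They show that the optimal model is a mixture whose weights are the optimal dual variables. Their Theorems 3 and 4 bound the total variation (TV) distance from the trained model to this mixture. These bounds concern population losses, whereas in practice the model and the dual variables are both fitted to finite datasets.

One may hope to extend the guarantee to finite data at the rate of unconstrained learning. Diffusion models learn smooth densities at a nearly minimax rate [2, 3], mixtures of smooth densities are smooth, and each constraint adds only one unknown scalar. We show that this extension is impossible, because that scalar can be much harder to learn than the densities. Our contribution has three parts.

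- **(i)** With one constraint, the sample size needed for TV error $\varepsilon$ grows from $\varepsilon^{-2-d/s}$ to at least order $\varepsilon^{-2-2d/s}/\log(1/\varepsilon)$. The hard instances have both regularity properties on which the analysis in [1] rests: strict feasibility and strong concavity of the dual function.
- **(ii)** With two constraints, order $\varepsilon^{-4}$ samples are needed even for mixtures of three known smooth densities.
- **(iii)** We prove matching upper bounds, one of them for an empirical form of dual training.

Up to logarithmic factors, the minimax TV errors are as follows.

| Number of constraints | Minimax error |
|---|---|
| $m=0$ (classical) | $n^{-s/(2s+d)}$ |
| $m=1$ | $n^{-s/(2s+2d)}$ |
| $2\le m\le \mathrm{poly}(n)$ | $n^{-s/(2s+2d)}+n^{-1/4}$ |

**Related work.** Constrained diffusion models have been extended to alignment and composition [4] and to inference-time dual updates [5]. Constrained learning theory [6, 7] and multi-distribution learning [8] control objective values and constraint violations. Dennehy et al. [9] study the recovery of mixture weights that are present in the training data. Here the weights are defined implicitly by the constraints. To our knowledge, no minimax rate was known for the solution of the constrained problem.

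The closest technical work is that of Han, Jiao, Weissman and Wu [10] on entropy estimation. We use their estimator as a black box in Theorem 5. Like their lower bound, ours hides information in bumps whose heights have matching moments, a method developed in [11, 12]. The new step is an instance in which the constraint amplifies a hidden mass $\delta$ into a visible mass $\sqrt\delta$, despite strong concavity. Theorem 2 is a statistical form of the classical square-root instability of programs with nearly dependent constraints [13]. The upper bounds also adapt the likelihood-ratio inequality of sieve estimation [14], the minimax argument of multi-distribution learning [8], and the localization idea of zeroth-order optimization [15].

## 2 Preliminaries

We recall the constrained problem in Section 2.1 and define the statistical model in Section 2.2.

### 2.1 KL divergence-constrained model

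Let $q^0=q$ be the data density and let $q^1,\dots,q^m$ be the constraint densities. We study

$$
\underset{p}{\text{minimize}}\;\; D_{\rm KL}(q\,\|\,p)\qquad\text{subject to}\quad D_{\rm KL}(q^i\,\|\,p)\le b_i\quad\text{for } i=1,\dots,m. \tag{U-KL}
$$

In [1] the divergences are taken between diffusion paths. All the forward processes share one noising kernel. By the chain rule, a path divergence is therefore at least the data divergence, with equality when the model is the forward process started from $p$. So (U-KL) is the unparametrized problem of [1] in the convergent regime considered there, and its solution $p^\star$ is the target $q^\star_{\rm mix}$ of their guarantees.

**Assumption 1 (Strict feasibility).** Some density $p$ satisfies $D_{\rm KL}(q^i\|p)\le b_i-\zeta$ for all $i\geq 1$, where $\zeta>0$.

For a probability vector $w=(w_0,\dots,w_m)$, write $q_w=\sum_i w_iq^i$. For $\lambda\in\mathbb R^m_+$, let $q^{(\lambda)}$ be the mixture with weights $(1,\lambda)/(1+\|\lambda\|_1)$. Let $h$ denote differential entropy and put $h_i=h(q^i)$. The dual function is

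$$
g(\lambda)=(1+\|\lambda\|_1)\,h(q^{(\lambda)})-h_0-\sum_{i=1}^m\lambda_i(h_i+b_i), \tag{1}
$$

and $\partial_i g(\lambda)=D_{\rm KL}(q^i\|q^{(\lambda)})-b_i$. We write $b_0$ for the optimal value of (U-KL).

**Lemma 1 (Optimal mixture).** *Let Assumption 1 hold. Then $p^\star=q^{(\lambda^\star)}=q_{w^\star}$ for a maximizer $\lambda^\star$ of $g$, and $D_{\rm KL}(q^i\|p^\star)=b_i$ whenever $w_i^\star>0$. Moreover,*

$$
\|\lambda^\star\|_1\le\Lambda:=\frac2\zeta\log\frac1{1-e^{-\zeta/2}},\qquad D_{\rm KL}(q^{(\lambda)}\|p^\star)\le g(\lambda^\star)-g(\lambda)\quad\text{for all }\lambda\ge0.
$$

*Conversely, if $q^{(\lambda)}$ is feasible and every constraint with $\lambda_i>0$ is tight, then $q^{(\lambda)}=p^\star$.*

The first assertion is from [1]; see Appendix A.1 for the rest.

### 2.2 Statistical model

Fix $s>0$ and let $r=\lceil s\rceil$. Let $\mathcal F$ be the set of densities on $\mathbb R^d$ that are supported in $[0,1]^d$ and satisfy

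$$
\|f\|_2+\sup_{z\ne0}|z|^{-s}\|\Delta_z^rf\|_2\le L,
$$

where $\Delta^r_z$ is the $r$-th difference with step $z$. This is the $L_2$ Lipschitz ball of [10]. It is convex, and for integer $s$ its norm is equivalent to the Sobolev norm. The radius $L$ is a sufficiently large constant. Constants $c,C$ may depend on $s,d,L$, and $n$ is sufficiently large. Put

$$
\rho_n=n^{-s/(2s+d)},\qquad \delta_n=(n\log n)^{-s/(s+d)}.
$$

We use three known facts.

- **(F1)** The minimax expected TV error for estimating $f\in\mathcal F$ from $n$ samples is of order $\rho_n$ (see, e.g., [16]).
- **(F2)** The class $\mathcal F$ has a $\delta$-net in $L_2$ of log-cardinality at most $C\delta^{-d/s}$ [17].
- **(F3)** If $s\le2$, there is an estimator of $h(f)$ whose root mean square error is at most $C(\delta_n+n^{-1/2})$ for every $f\in\mathcal F$ [10, Theorem 1].

An estimator knows the thresholds, receives $n$ independent samples from each of $q^0,\dots,q^m\in\mathcal F$, and returns a distribution $\hat p$. Fix $\zeta\le1/10$. The minimax error $\mathfrak R_n(m)$ is the infimum of all $\varepsilon$ for which some estimator achieves ${\rm TV}(\hat p,p^\star)\le\varepsilon$ with probability at least $0.9$ on every instance satisfying Assumption 1.

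We write $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ for the Hellinger distance, so that ${\rm TV}\le H$.

## 3 Lower bounds for constrained models

We treat one constraint in Section 3.1 and two constraints in Section 3.2. Both bounds apply to every architecture and every training algorithm.

### 3.1 One constraint

**Theorem 1 (Lower bound for one constraint).** *There is a fixed cube $A$ with the following property. For every $\alpha\in[\sqrt{\delta_n},1/10]$ there are $q^1\in\mathcal F$, a threshold $b_1$, and a family $\mathcal Q\subset\mathcal F$ such that:*

*(i) For each $q\in\mathcal Q$, Assumption 1 holds with $\zeta=1$, the dual function satisfies $g''\le-1$ on $(0,1/5]$, and $\lambda^\star\in[\alpha/3,2\alpha]$.*

*(ii) Every estimator that knows $q^1$ and $b_1$ and sees $n$ samples from $q$ satisfies*

$$
\sup_{q\in\mathcal Q}\mathbb P\Big(|\hat p(A)-p^\star(A)|\ge \frac{c\,\delta_n}{\alpha}\Big)\ge\frac13,\qquad \sup_{q\in\mathcal Q}\big|\mathbb E\,\hat p(A)-p^\star(A)\big|\ge \frac{c\,\delta_n}{\alpha}.
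$$

*In particular, $\mathfrak R_n(m)\ge c\sqrt{\delta_n}=c\,(n\log n)^{-s/(2s+2d)}$ for every $m\ge1$.*

See Appendix A.2 for the proof. In the hard instance, $q^1$ puts mass $\kappa$ on a region where $q$ has density of order $\delta_n$, arranged in bumps that the sample cannot resolve. When $\lambda\kappa\approx\delta_n$, the two densities contribute comparably to the mixture there. The unknown heights then change $\log p$ on this region by a constant, and so change the constraint by order $\kappa$. The dual variable compensates, which moves mass of order $\kappa\approx\delta_n/\lambda$ into or out of the class $A$.

Theorem 1 has three further consequences.

1. Since $q^1$ is known, KL thresholds and ELBO thresholds determine each other. The bound covers both formulations in [1].
2. The bias bound rules out producing even one accurate draw from $p^\star$, where the law of the draw includes the randomness of the training set. Without the constraint, returning a training point does this exactly.
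3. The unconstrained rate is lost as soon as $\alpha\ll\delta_n/\rho_n$. Up to logarithms, this ratio is $n^{-s^2/((s+d)(2s+d))}$, which decays very slowly in high dimension. The effect is thus not confined to multipliers as small as $\sqrt{\delta_n}$.

### 3.2 Two constraints

**Theorem 2 (Lower bound for two constraints).** *For every $s>0$ and $m\ge2$, we have $\mathfrak R_n(m)\ge c\,n^{-1/4}$. The hard instances are mixtures of three known $C^\infty$ densities.*

See Appendix A.3 for the proof. Here two constraint densities are at distance of order $\varepsilon$, and a perturbation of size $\varepsilon^2$ decides which constraint is active.

## 4 Matching upper bounds

We analyze empirical dual training in Section 4.1, remove the $n^{-1/4}$ term for one constraint in Section 4.2, and obtain the exact logarithmic factor in Section 4.3.

### 4.1 Empirical dual training

Let $\hat\ell_i(p)=-\frac1n\sum_{j=1}^n\log p(X^i_j)$ be the empirical loss on the $i$-th dataset.

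**Algorithm 1.**

1. Set $\delta=n^{-s/(s+d)}$ and $\tau=C\big(\delta+\log n\sqrt{\log(m+1)/n}\big)$.
2. Take a $\delta$-net $\mathcal N\subset\mathcal F$ as in (F2). Let $\mathcal M=\{(f+\delta)/(1+\delta):f\in\mathcal N\}$, a set of densities on $[0,1]^d$.
3. Set $\hat h_i=\min_{p\in\mathcal M}\hat\ell_i(p)$.
4. Over distributions $\pi$ on $\mathcal M$, minimize $\mathbb E_{p\sim\pi}\hat\ell_0(p)$ subject to $\mathbb E_{p\sim\pi}\hat\ell_i(p)\le\hat h_i+b_i+2\tau$ for all $i\ge1$.
5. Return $\hat p=\mathbb E_{p\sim\hat\pi}\,p$, where $\hat\pi$ is a minimizer.

The dual of the linear program in step 4 is the parametrized dual problem of [1] for the model class $\mathcal M$, with empirical losses and recentered thresholds.

**Theorem 3 (Optimality of empirical dual training).** *Let Assumption 1 hold. With probability at least $0.9$, Algorithm 1 satisfies*

$$
{\rm TV}(\hat p,p^\star)\le C\,n^{-s/(2s+2d)}+C\Big(\frac{\log^2n\,\log(m+1)}{n}\Big)^{1/4},
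$$

*where $C$ does not depend on $m$, $\zeta$ or the thresholds.*

See Appendix A.4 for the proof. Theorem 3 shows that, after the second constraint, polynomially many more cost only logarithmic factors in the sample size per dataset.

### 4.2 Stability with one constraint

**Theorem 4 (Hellinger stability).** *Let $m=1$ and $b_1>0$. If $H(q,\hat q)\le\epsilon$ and $H(q^1,\hat q^1)\le\epsilon$, then the solutions of (U-KL) for $(q,q^1)$ and for $(\hat q,\hat q^1)$ are within TV distance $5\epsilon$. Consequently, $\mathfrak R_n(1)\le C\,n^{-s/(2s+2d)}$.*

See Appendix A.5 for the proof. The Hellinger distance cannot be replaced by TV. For $\alpha=\sqrt{\delta_n}$, the densities constructed for Theorem 1 are within TV distance $C\delta_n$ of each other, while their solutions can be $c\sqrt{\delta_n}$ apart.

### 4.3 Sharp rates through entropy estimation

By (1), the dual function is a combination of entropies of densities in $\mathcal F$. Estimating these entropies directly closes the logarithmic gap.

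**Theorem 5 (Sharp upper bounds).** *Let $s\le2$, and let constants depend also on $m$ and $\zeta$.*

*(i) We have $\mathfrak R_n(m)\le C\big(\sqrt{\delta_n}+n^{-1/4}\big)$.*

*(ii) If $m=1$ and it is known that $\lambda^\star\ge\alpha>0$, then some estimator has expected TV error at most $C\rho_n+C(\delta_n+n^{-1/2})(\log n)/\alpha$.*

See Appendix A.6 for the proof. For $s\le 2$ and $s<d$, part (ii) shows that the dependence on the multiplier in Theorem 1 is tight up to one factor of $\log n$.

**Corollary 1 (Minimax rates).** *The table in Section 1 holds for all $s$ and $d$. If $s\le2$ and $s<d$, then for every fixed $m\ge1$,*

$$
\mathfrak R_n(m)\asymp(n\log n)^{-s/(2s+2d)}.
$$

## 5 Conclusion

We have determined how far the TV guarantee for constrained diffusion models extends to finite data. One constraint replaces $d$ by $2d$ in the minimax rate, a second adds an $n^{-1/4}$ term, and further constraints add little.

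Three questions remain: (i) for $s>2$, our bounds match only up to logarithmic factors; (ii) our estimators are not designed to be computationally efficient, and we do not show that score matching with neural networks attains these rates; (iii) the bounds are worst-case over $\mathcal F$, so structural assumptions on the low-density regions may allow faster rates.

---

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

For all $w$ and $p$,

$$
\sum_iw_iD_{\rm KL}(q^i\|p)=\sum_iw_iD_{\rm KL}(q^i\|q_w)+D_{\rm KL}(q_w\|p). \tag{2}
$$

Hence the Lagrangian is $\mathcal L(p,\lambda)=g(\lambda)+(1+\|\lambda\|_1)D_{\rm KL}(q^{(\lambda)}\|p)$. Strong duality, complementary slackness and the form of $p^\star$ are given by Lemma 2, Theorem 1 and Corollary 1 of [1].

Let $p$ be as in Assumption 1. Evaluating the Lagrangian at $e^{-\zeta/2}p+(1-e^{-\zeta/2})q$ gives

$$
0=g(0)\le g(\lambda^\star)\le-\log(1-e^{-\zeta/2})-\zeta\|\lambda^\star\|_1/2,
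$$

which bounds $\lambda^\star$. Feasibility of $p^\star$ gives $\mathcal L(p^\star,\lambda)\le b_0=g(\lambda^\star)$, which bounds $D_{\rm KL}(q^{(\lambda)}\|p^\star)$. In the converse, the objective value of $q^{(\lambda)}$ equals $g(\lambda)$. So $g(\lambda)\ge b_0$, and the preceding bound gives $q^{(\lambda)}=p^\star$. ∎

### A.2 Proof of Theorem 1

We first construct two priors for the heights of the bumps.

**Lemma 2 (Moment matching).** *There are absolute constants $c_0,C_0>0$ with the following property. For every $N\ge1$ there are probability measures $\Pi_0,\Pi_1$ on $[0,N^2]$ whose first $N$ moments agree, whose first two moments are at most $C_0$, and which satisfy*

$$
\int\log(1+yx)\,(\Pi_0-\Pi_1)(dx)\ge c_0e^{-13/y}\qquad\text{for all }y>0.
$$

*Proof.* Let $\mathcal X=\{\frac15,\frac25,\frac35,\frac45\}\cup\{1^2,2^2,\dots,N^2\}$, and expand in partial fractions:

$$
R(t):=\prod_{x\in\mathcal X}(1+t/x)^{-1}=\sum_{x\in\mathcal X}\frac{c_x}{t+x},\qquad c_x=x\prod_{x'\ne x}(1-x/x')^{-1}.
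$$

Since $R(t)=O(t^{-N-4})$ at infinity, $\sum_xc_xx^j=0$ for $0\le j\le N$. For $1\le j\le N$,

$$
\prod_{l\le N,\ l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac{(N-j)!\,(N+j)!}{2\,(N!)^2}\ge\frac12,
$$

and each of the four fractional nodes $x'$ satisfies $|1-j^2/x'|\ge j^2/4$. Thus $|c_{j^2}|\le512\,j^{-6}$. The four remaining coefficients are bounded because $\prod_{l\ge1}(1-\frac4{5l^2})>0$. Hence $\sum_x|c_x|(1+x^2)$ is bounded by an absolute constant.

Since $\sum_x1/x\le13$, we have $R(t)\ge e^{-13t}$. Let $Z=\sum_xc_x^+=\sum_xc_x^-$. Then $Z\ge R(1)\ge e^{-13}$, and $Z$ is bounded above. Define $\Pi_0(\{x\})=c_x^-/Z$ and $\Pi_1(\{x\})=c_x^+/Z$. The moment claims follow.

Finally, the function $t\mapsto\sum_xc_x\log(t+x)$ has derivative $R(t)$ and vanishes at infinity. Therefore

$$
-\sum_xc_x\log(1+yx)=\int_{1/y}^\infty R(t)\,dt\ge \frac{e^{-13/y}}{13}. \qquad ∎
$$

**Step 1: the instances.** Fix a nonzero $C^\infty$ function $\omega$ with values in $[0,1]$ and support in $(0,1)^d$. Put $\varphi(x)=\int_{[0,1]^d}\log(1+x\omega(y))\,dy$, so that $0\le\varphi(x)\le x$. Apply Lemma 2 with $N=\lceil2\log_2n\rceil$. Then

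$$
\gamma:=\int\varphi\,d\Pi_0-\int\varphi\,d\Pi_1\in[c,C_0].
$$

Fix $C^\infty$ densities $\phi_0,\phi_1,\psi$ supported in three disjoint cubes inside $(0,1)^d$, and let $A$ be the cube of $\phi_1$. Choose $\psi$ to equal a constant $\psi_0>0$ on a cube $B$, with $B$ small enough that $\beta:=\psi_0|B|\le1/(2C_0)$.

Partition $B$ into $k$ cells of side $a\asymp(n\log n)^{-1/(s+d)}$, and let $\omega_j$ be the copy of $\omega$ rescaled to cell $j$. For a small constant $c_1\le1$, set

$$
\delta=c_1\delta_n,\qquad \kappa=\delta/\alpha,\qquad\text{so that}\qquad 10\,\delta\le\kappa\le\sqrt{\delta_n}\le\alpha.
$$

Given heights $U_1,\dots,U_k$, define

$$
u=\delta\psi_0\sum_jU_j\omega_j,\qquad M=\int u,\qquad q=\frac{\frac34\phi_0+\frac14\phi_1+u}{1+M},\qquad q^1=(1-\kappa)\phi_1+\kappa\psi.
$$

Under hypothesis $\sigma\in\{0,1\}$, the heights are drawn independently from $\Pi_\sigma$. Let $\mathcal G_\sigma$ be the event that the averages of $U_j$, $U_j^2$ and $\varphi(U_j)$ are within $k^{-1/4}$ of their means. By Hoeffding's inequality, it fails with probability at most $6\exp(-2\sqrt k/N^8)\le1/n$. Let $\mathcal Q$ be the set of densities $q$ arising on $\mathcal G_0\cup\mathcal G_1$.

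On these events, $M=\bar M+o(\kappa)$, where $\bar M=O(\delta)$ is the common mean of $M$ under the two hypotheses. The bumps have disjoint supports, so $\|u\|_2\le C\delta$ and $\|\nabla^ru\|_2\le C\delta a^{-r}$. Hence

$$
\|\Delta_z^ru\|_2\le C\delta\min\{1,(|z|/a)^r\}\le C\delta\,(|z|/a)^s\le C|z|^s.
$$

Thus $\mathcal Q\subset\mathcal F$ and $q^1\in\mathcal F$ when $L$ is large enough.

**Step 2: the optimal multiplier.** Put $t=(1+M)\lambda$ and $D(t)=D_{\rm KL}(q^1\|q^{(\lambda)})$. Direct computation gives

$$
D(t)=\log(1+M+t)-(1-\kappa)\log\Big(t+\frac1{4(1-\kappa)}\Big)-\kappa\int\psi\log\Big(t+\frac{u}{\kappa\psi}\Big).
$$

On $(0,\frac14]$ we have $\frac1{1+t}-\frac1{t+1/4}\le-\frac65$. Since $\kappa\to0$ and $\kappa\le\alpha$, differentiation gives

$$
D'(t)\le-1\ \text{ for }0<t\le\tfrac14,\qquad D'(t)\ge-4-\kappa/t\ge-6\ \text{ for }t\ge\alpha/2. \tag{3}
$$

On cell $j$ we have $u/(\kappa\psi)=\alpha U_j\omega_j$. Therefore

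$$
D(\alpha)=\log(1+M+\alpha)-(1-\kappa)\log\Big(\alpha+\frac1{4(1-\kappa)}\Big)-\kappa\log\alpha-\frac{\kappa\beta}{k}\sum_j\varphi(U_j).
$$

Define $b_1$ by this expression, with $M$ replaced by $\bar M$ and the average of $\varphi(U_j)$ replaced by $\frac12\int\varphi\,d(\Pi_0+\Pi_1)$. Then $D(\alpha)-b_1$ equals $-\kappa(\beta\gamma/2+o(1))$ on $\mathcal G_0$ and $+\kappa(\beta\gamma/2+o(1))$ on $\mathcal G_1$.

By (3), the equation $D(t)=b_1$ has a root $t^\star$. It lies below $\alpha$ on $\mathcal G_0$ and above $\alpha$ on $\mathcal G_1$, and

$$
\kappa\beta\gamma/18\le|t^\star-\alpha|\le\kappa\beta\gamma\le\alpha/2. \tag{4}
$$

By Lemma 1, $\lambda^\star=t^\star/(1+M)\in[\alpha/3,2\alpha]$. Since $g'(\lambda)=D((1+M)\lambda)-b_1$, (3) gives $g''\le-1$ on $(0,1/5]$. Also $b_1=\log\frac{1+\alpha}{\alpha+1/4}+o(1)>1$, so $p=q^1$ satisfies Assumption 1 with $\zeta=1$. This proves (i).

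The frequency of the class $A$ is

$$
p^\star(A)=P(t^\star,M),\qquad P(t,M)=\frac{1/4+(1-\kappa)t}{1+M+t}.
$$

For $t\le1/4$ we have $\partial_tP\ge1/3$ and $|\partial_MP|\le1$. With $\bar P=P(\alpha,\bar M)$, (4) gives a constant $c_2>0$ such that

$$
p^\star(A)\le\bar P-c_2\kappa\ \text{ on }\mathcal G_0,\qquad p^\star(A)\ge\bar P+c_2\kappa\ \text{ on }\mathcal G_1. \tag{5}
$$

**Step 3: indistinguishability.** Let $\mathbb P_\sigma$ be the law of the $n$ samples, averaged over heights drawn from $\Pi_\sigma$. Consider a Poisson process with intensity $2n(\frac34\phi_0+\frac14\phi_1+u)$. It has at least $n$ points except with probability $e^{-n/4}$. Given the heights and the total count, its points are independent draws from $q$.

The process depends on the heights only through the counts in the $k$ cells. These counts are independent Poisson variables with means $\theta U_j$, where

$$
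\theta=2n\delta\psi_0a^d\int\omega\le Cc_1/\log n.
$$

Choose $c_1$ so that $\theta\le1/(4eN)$. Expanding $e^{-\theta x}$ and using the matching moments,

$$
\sum_{l\ge0}\Big|\int e^{-\theta x}\frac{(\theta x)^l}{l!}(\Pi_0-\Pi_1)(dx)\Big|\le\sum_{j>N}\frac{(2\theta N^2)^j}{j!}\le\sum_{j>N}(2e\theta N)^j\le2^{-N}.
$$

Since $k\le n$, we obtain ${\rm TV}(\mathbb P_0,\mathbb P_1)\le k2^{-N}+2e^{-n/4}\le2/n$.

**Step 4: conclusion.** The test that compares $\hat p(A)$ with $\bar P$ errs with probability at least $1/2-1/n$ under one of the hypotheses. Together with (5) and the bound on the failure of $\mathcal G_\sigma$, this proves the first claim of (ii).

Suppose the bias were at most $c_2\kappa/2$ throughout $\mathcal Q$. By (5), the means of $\hat p(A)$ under $\mathbb P_1$ and $\mathbb P_0$ would differ by at least $c_2\kappa-O(1/n)$. This is impossible, because $\kappa\ge10\delta\gg1/n$. The second claim follows.

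For the bound on $\mathfrak R_n(m)$, take $\alpha=\sqrt{\delta_n}$ and repeat the constraint $m$ times. ∎

### A.3 Proof of Theorem 2

Fix $C^\infty$ densities $\phi_0,\phi_+,\phi_-$ with disjoint supports. Let $\varepsilon=(48n)^{-1/4}$ and $f_\pm=\frac{1\pm\varepsilon}2\phi_++\frac{1\mp\varepsilon}2\phi_-$. For $\sigma=\pm1$, define

$$
q=\phi_0,\qquad q^1=(\tfrac12-\sigma\varepsilon^2)\phi_0+(\tfrac12+\sigma\varepsilon^2)f_+,\qquad q^2=(\tfrac12+\sigma\varepsilon^2)\phi_0+(\tfrac12-\sigma\varepsilon^2)f_-.
$$

Both thresholds equal $b={\rm kl}(\frac12+\varepsilon^2\,\|\,\frac14)>0.14$, where kl is the binary divergence. The density $\frac12\phi_0+\frac14\phi_++\frac14\phi_-$ has divergence $O(\varepsilon^2)$ from $q^1$ and from $q^2$, so Assumption 1 holds.

Let $\sigma=1$ and $p_+=\frac34\phi_0+\frac14f_+$. This is a mixture of $q$ and $q^1$, and $D_{\rm KL}(q^1\|p_+)=b$. Moreover,

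$$
D_{\rm KL}(q^2\|p_+)=b-2\varepsilon^2\log3+(\tfrac12-\varepsilon^2)\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le b.
$$

By Lemma 1, $p^\star=p_+$. Symmetrically, $p^\star=\frac34\phi_0+\frac14f_-$ when $\sigma=-1$. The two solutions are at TV distance $\varepsilon/4$.

The KL divergence between the two laws of the data is $2n\,{\rm kl}(\frac12+\varepsilon^2\|\frac12-\varepsilon^2)\le24n\varepsilon^4=\frac12$. By Pinsker's inequality their TV distance is at most $1/2$. Hence any estimator has error at least $\varepsilon/8$ with probability at least $1/4$ on one of the two instances.

For $m>2$, add the constraints $q^i=q$, $b_i=1$. They affect neither the solutions nor Assumption 1. ∎

### A.4 Proof of Theorem 3

We may assume $\log(m+1)\le n$, since the bound is otherwise trivial. By (F2), $\log|\mathcal M|\le Cn\delta$. Each $f\in\mathcal F$ is within $C\delta$ in $L_2$ of some $p\in\mathcal M$, and $p\ge\delta/2$. Hence

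$$
\min_{p\in\mathcal M}D_{\rm KL}(f\|p)\le\min_{p\in\mathcal M}\int\frac{(f-p)^2}{p}\le\eta:=C\delta. \tag{6}
$$

Let $p_i$ attain the first minimum for $f=q^i$.

**A nearly feasible comparator.** Every $q_w$ belongs to $\mathcal F$. By (2) and (6),

$$
\min_{p\in\mathcal M}\sum_{i=0}^mw_i\big(D_{\rm KL}(q^i\|p)-b_i\big)\le\sum_{i=0}^mw_i\big(D_{\rm KL}(q^i\|p^\star)-b_i\big)+\eta\le\eta.
$$

The minimax theorem gives a distribution $\pi_0$ on $\mathcal M$, independent of the data, with $\mathbb E_{\pi_0}D_{\rm KL}(q^i\|p)\le b_i+\eta$ for all $i\ge0$.

**Concentration for fixed functions.** Let $X\sim q^i$. Then $\mathbb Ee^{|\log q^i(X)|}\le L^2+1$. For $p\in\mathcal M$ we have $\mathbb Ee^{|\log p(X)|}\le\|q^i\|_2\|p\|_2+2/\delta\le Cn$. So these logarithms, and their averages under $\pi_0$, have subexponential norm at most $C\log n$. In addition, the variance of $\sum_iw_i^\star\hat\ell_i(p^\star)$ is at most $n^{-1}\int p^\star\log^2p^\star\le C/n$.

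Put $\xi=C\log n\sqrt{\log(m+1)/n}$. By the inequalities of Bernstein and Chebyshev, with probability at least $0.95$ the following hold for all $i\ge0$:

$$
\begin{gathered}
\hat\ell_i(q^i)\ge h_i-\xi,\qquad \hat\ell_i(p_i)\le h_i+\eta+\xi,\qquad \mathbb E_{\pi_0}\hat\ell_i(p)\le h_i+b_i+\eta+\xi,\\
\sum_iw_i^\star\hat\ell_i(p^\star)\ge\sum_iw_i^\star(h_i+b_i)-\xi.
\end{gathered} \tag{7}
$$

**A uniform likelihood-ratio bound.** Fix $w$ and $p$, and let $S=\sum_iw_i(\hat\ell_i(p)-\hat\ell_i(q_w))$. By Jensen's inequality and the AM–GM inequality,

$$
\mathbb Ee^{-nS/2}=\prod_{i:\,w_i>0}\Big(\mathbb E_{q^i}(p/q_w)^{w_i/2}\Big)^n\le\Big(\int\sqrt{p\,q_w}\Big)^n\le e^{-nH^2(q_w,p)/2}.
$$

Let $x=\log(20(m+2)|\mathcal M|)$. Markov's inequality and a union bound show that, with probability at least $0.95$,

$$
H^2(q_w,p)\le\sum_iw_i\big(\hat\ell_i(p)-\hat\ell_i(q_w)\big)+2x/n \tag{8}
$$

for all $p\in\mathcal M$, for $w=w^\star$, and for each coordinate vector $w$.

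**Conclusion.** Choose the constant in $\tau$ so that $\eta+\xi+2x/n\le\tau$. Then (7) and (8) give $|\hat h_i-h_i|\le\tau$, so $\pi_0$ is feasible in step 4 of Algorithm 1. It follows that $\mathbb E_{\hat\pi}\hat\ell_i(p)\le h_i+b_i+3\tau$ for all $i\ge0$. For $i\ge1$ this is feasibility of $\hat\pi$, and for $i=0$ it is optimality.

Average (8) over $p\sim\hat\pi$ with $w=w^\star$, and apply the last inequality in (7). By convexity,

$$
H^2(p^\star,\hat p)\le\mathbb E_{\hat\pi}H^2(p^\star,p)\le3\tau+\xi+2x/n\le4\tau. \qquad ∎
$$

### A.5 Proof of Theorem 4

Write $q_v=(1-v)q+vq^1$ and $D(v)=D_{\rm KL}(q^1\|q_v)$, and define $\hat q_v$ and $\hat D$ in the same way. Let the two solutions be $q_w$ and $\hat q_{w'}$. If $w=w'$ the claim is immediate, so by symmetry assume $w<w'<1$. Then $\hat D(w')=b_1\ge D(w)$. Put

$$
x=(w'-w)\|q^1-q\|_1,\qquad \chi^2=\int\frac{(q^1-q_{w'})^2}{q_{w'}}.
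$$

The function $D$ is convex, and $-D'(v)=(1-v)S_v$ with $S_v=\int(q^1-q)^2/q_v\ge\|q^1-q\|_1^2$. Since $\chi=(1-w')\sqrt{S_{w'}}$, the tangent at $w'$ gives $D(w)-D(w')\ge x\chi$. Integrating the derivative and using $(1-w)w'\ge w'-w$ gives $D(w)-D(w')\ge x^2/(2w')$. Averaging the two bounds,

$$
\hat D(w')-D(w')\ge\frac{x\chi}2+\frac{x^2}{4w'}. \tag{9}
$$

For a bound in the other direction, write $D(w')=\int F(\sqrt{q^1},\sqrt{q_{w'}})$ with $F(y,z)=2y^2\log(y/z)-y^2+z^2$. The first derivatives are $F_y=4y\log(y/z)$ and $F_z=2(z^2-y^2)/z$. Both are at most $2|y^2-z^2|/z$ in absolute value. The second derivatives are

$$
F_{yy}=4+4\log(y/z),\qquad F_{yz}=-4y/z,\qquad F_{zz}=2+2y^2/z^2.
$$

For both pairs of densities, the arguments of $F$ lie in the convex cone $0\le y\le z/\sqrt{w'}$. On this cone $\nabla^2F\preceq(8/w')I$, and the resulting Taylor bound extends to the boundary by continuity. Convexity of $H^2$ gives $H(q_{w'},\hat q_{w'})\le\epsilon$. By the Cauchy–Schwarz inequality,

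$$
\hat D(w')-D(w')\le4\epsilon\chi+8\epsilon^2/w'.
$$

Comparison with (9) yields $x\le8\epsilon$. Hence ${\rm TV}(q_w,\hat q_{w'})\le x/2+\epsilon\le5\epsilon$.

For the rate, let $\hat q^i$ minimize $\hat\ell_i$ over $\mathcal M$. By (8), $H^2(q^i,\hat q^i)\le S+C\delta$, where $S=\hat\ell_i(p_i)-\hat\ell_i(q^i)$. Since $\mathbb ES\le\eta$ and $\mathbb Ee^{-nS}\le1$, we have $\mathbb ES_+\le\eta+1/n$. By Markov's inequality, both Hellinger errors are at most $C\sqrt\delta=Cn^{-s/(2s+2d)}$ with probability at least $0.9$. Return the solution for $(\hat q^0,\hat q^1)$. ∎

### A.6 Proof of Theorem 5

Fact (F3) controls the error of the estimated dual function at each point, but not uniformly. The following lemma shows that concavity makes pointwise control sufficient.

**Lemma 3 (Maximization from pointwise estimates).** *Let $g$ be continuous and concave on a cube $K\subset\mathbb R^m$, with a known bound on its oscillation. Let $\hat g$ be a random function with $\mathbb E|\hat g(\lambda)-g(\lambda)|\le\epsilon$ for each $\lambda$, where $\epsilon$ is known. From $\hat g$ one can compute a point $\hat\lambda$ such that $g(\hat\lambda)\ge\max g-C_m\epsilon$ with probability at least $0.95$.*

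*Proof.* For the analysis, normalize $\max g=0$ and let $S_t=\{\lambda\in K:g(\lambda)\ge-t\}$. We maintain a convex body $V\subset S_t$ that contains a translate of $S_t/9$. Initially $V=K$ and $t$ is the oscillation bound. Each step halves $t$, as follows.

Let $W=K\cap(V+9(V-V))$. The invariant gives

$$
S_t\subset W\subset E_t:=K\cap\big(S_t+9(S_t-S_t)\big).
$$

For $\lambda\in W$, let $\bar g(\lambda)$ and $\tilde g(\lambda)$ be the averages of $g$ and $\hat g$ over the set $\frac{15}{16}\lambda+\frac1{16}V\subset W$. Then

$$
\sup_W|\tilde g-\bar g|\le\eta_t:=\frac{144^m}{|S_t|}\int_{E_t}|\hat g-g|.
$$

The set $E_t$ is deterministic. The Rogers–Shephard inequality $|S-S|\le\binom{2m}{m}|S|$ [18] gives $|E_t|\le40^m|S_t|$. Thus $\mathbb E\eta_t\le C_m\epsilon$.

Call $\lambda\in W$ *selected* if $\tilde g(\lambda)\ge\sup_W\tilde g-t/4$. Let $v$ be the centroid of $V$. Let $V'$ be the closed convex hull of the points $\frac{15}{16}\lambda+\frac1{16}v$ with $\lambda$ selected. We check the invariant for $V'$ and $t/2$, assuming $\eta_t\le t/32$.

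- By concavity, $\bar g\ge-t/8$ on $S_{t/16}$, while $\bar g\le0$ everywhere. So all of $S_{t/16}$ is selected. This set contains a translate of $S_{t/2}/8$, so $V'$ contains a translate of $S_{t/2}/9$.
- At a maximizer of $g$ we have $\bar g\ge-t/16$. So every selected $\lambda$ has $\bar g(\lambda)\ge-3t/8$. Jensen's inequality gives $g(\frac{15}{16}\lambda+\frac1{16}v)\ge\bar g(\lambda)$, and therefore $V'\subset S_{t/2}$.

The step at level $t$ fails with probability at most $32C_m\epsilon/t$. These bounds form a geometric series. Stop when $t$ falls below a sufficiently large multiple of $C_m\epsilon$, and return any point of $V$. ∎

**Proof of (i).** For each $\lambda$, build a sample of size $n$ from $q^{(\lambda)}$ by taking its $j$-th point to be $X_j^{I_j}$. The indices $I_j$ are drawn independently according to the mixture weights, using the same auxiliary uniform variables for all $\lambda$. Since $q^{(\lambda)}\in\mathcal F$, we can apply (F3) to every entropy in (1). This gives $\hat g$ with

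$$
\big(\mathbb E|\hat g(\lambda)-g(\lambda)|^2\big)^{1/2}\le\epsilon:=C(\delta_n+n^{-1/2})\qquad\text{for all }\lambda\in[0,2\Lambda]^m. \tag{10}
$$

A bound on the oscillation of $g$ is known, because $0\le g(\lambda)+\sum_{i\geq 1}\lambda_ib_i\le(1+\|\lambda\|_1)\log(m+1)$. Lemma 3, Lemma 1 and Pinsker's inequality give ${\rm TV}(q^{(\hat\lambda)},p^\star)\le C\sqrt\epsilon$ with probability at least $0.95$.

Return the mixture of the density estimates from (F1), with the weights given by $\hat\lambda$. With probability at least $0.95$, this adds an error of at most $C\rho_n\le C\sqrt{\delta_n}$. ∎

**Proof of (ii).** For $\operatorname{Re}z>0$, the formula

$$
g(z)+zb_1=-\int(q+zq^1)\log(q+zq^1)+(1+z)\log(1+z)-h_0-zh_1
$$

defines an analytic function. The $L_2$ bound on the densities shows that it is bounded by $C$ for $|z|\le2\Lambda$.

Let $\lambda\in[\alpha,\Lambda]$ and $J=\lceil\log_2n\rceil$. By Cauchy's estimates, the Taylor polynomial of $g$ of degree $J$ at $\lambda$ is within $C/n$ of $g$ on $I=[\lambda/2,3\lambda/2]$. Bernstein's inequality for polynomials gives $|P'(\lambda)|\le(2J/\lambda)\max_I|P|$ for every $P$ of degree at most $J$. By the Hahn–Banach theorem, $P'(\lambda)$ is the integral of $P$ against a signed measure on $I$ of total variation at most $2J/\lambda$.

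Let $\hat G(\lambda)$ be the integral of $\hat g$ against this measure. By (10), it estimates $g'(\lambda)$ with root mean square error at most $\Sigma:=C\epsilon(\log n)/\alpha$.

The function $D(\lambda)=g'(\lambda)+b_1$ satisfies

$$
-(1+\lambda)D'(\lambda)=\chi^2(q^1\|q^{(\lambda)})\ge D(\lambda),
$$

so $(1+\lambda)D(\lambda)$ is nonincreasing. Since $D(\lambda^\star)=b_1\ge\zeta$, it follows that $|g'(\lambda)|\ge\zeta|\lambda-\lambda^\star|/(1+\Lambda)$.

Let $\hat\lambda$ be $\alpha$ plus the Lebesgue measure of $\{\lambda\in[\alpha,\Lambda]:\hat G(\lambda)>0\}$. Then $|\hat\lambda-\lambda^\star|$ is at most the measure of the set where $\hat G$ and $g'$ differ in sign. By Chebyshev's inequality,

$$
\mathbb E|\hat\lambda-\lambda^\star|\le\int_{\mathbb R}\min\Big\{1,\frac{C\Sigma^2}{(\lambda-\lambda^\star)^2}\Big\}\,d\lambda\le C\Sigma.
$$

Finally, ${\rm TV}(q^{(\hat\lambda)},p^\star)\le|\hat\lambda-\lambda^\star|$, and replacing $q$ and $q^1$ by their estimates from (F1) adds $C\rho_n$ in expectation. ∎
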